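# On the Cost of Finding a Variationally Stable Equilibrium in the Powerball Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Powerball method of Yuan, Li, Liu and Tomlin comes from a Lyapunov argument for a differential equation. Its exponent $\gamma\in[0,1]$ selects the geometry $\ell_p$ with $p=1+1/\gamma$. We ask what rate Lyapunov stability alone can guarantee in this geometry, uniformly in the dimension. Let $F$ be a vector field that is $L$-Lipschitz from $\ell_p$ to its dual and has a variationally stable (Minty) equilibrium within distance $R$ of the origin. For the one-bit geometry $\gamma=0$, we prove that the best bound on $\|F\|_1$ attainable in every dimension with $T$ evaluations of $F$ is
$$\Theta\big(LR\,2^{-\frac12\log^*T}\big),$$
where $\log^*$ is the iterated logarithm. The dimension-free cost of accuracy $\varepsilon$ is therefore finite, but it is a tower of twos of height $2\log_2(LR/\varepsilon)+O(1)$. For $\gamma>0$ we show that the known rate $T^{-\gamma/(1+\gamma)}$ is optimal up to a factor $O(2^{\frac12\log^*T})$. The upper bounds are deterministic, and the lower bounds cover randomized methods.

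*Keywords:* Powerball method, Lyapunov function, Minty condition, Oracle complexity, Iterated logarithm

## 1. Introduction

We study the problem of finding an approximate zero of a vector field $F:\mathbb R^n\to\mathbb R^n$ from evaluations of $F$. When $F=\nabla f$, the Powerball method (Yuan et al., 2016) uses the iteration
$$x(k+1)=x(k)-\alpha_k\,\sigma\big(F(x(k))\big),\qquad \sigma(z)=\operatorname{sign}(z)|z|^\gamma, \tag{1.1}$$
with $\sigma$ acting on each coordinate. This is steepest descent for the pair of dual exponents
$$p=1+1/\gamma,\qquad q=1+\gamma .$$
The choice $\gamma=0$ gives the one-bit method, with $p=\infty$ and $q=1$.

Yuan et al. first prove that a differential equation is stable, and then look for a discrete counterpart of the proof. They ask for a rate that depends explicitly on $\gamma$. The rate they obtain rests on the decrease of the objective $f$. We ask what remains when there is no objective and stability is all that is known.

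Earlier work gives upper bounds for $\gamma>0$. Under the Minty condition (Definition 1), the extragradient method of Korpelevich (1976) reaches Euclidean accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ evaluations (Dang and Lan, 2015). Diakonikolas et al. (2021) obtain $O(\varepsilon^{-p})$ for $2<p<\infty$, and Vyas and Bullins (2026) study higher-order versions. These bounds give nothing at $p=\infty$. The method of Anagnostides et al. (2025) has cost polynomial in $\log(1/\varepsilon)$, but also in $n$.

In this paper we settle the case $\gamma=0$. A dimension-free rate exists, and we determine it up to a constant factor. It is of order $2^{-\frac12\log^*T}$, which tends to zero more slowly than the reciprocal of any fixed iterate of the logarithm. Our lower bound also shows that the exponent of Diakonikolas et al. is optimal for every $\gamma>0$.

Section 2 describes the Lyapunov argument and its breakdown at $\gamma=0$. Section 3 states the main results, Section 4 treats two variants, and Section 5 discusses their scope. The main proofs are in the appendices.

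## 2. Intuition from Lyapunov Functions

**Definition 1.** *A point $x^\star$ is variationally stable for $F$ if it satisfies the Minty condition*
$$\langle F(x),x-x^\star\rangle\ge0\quad\text{for all }x. \tag{2.1}$$
*The class $\mathcal F_\gamma(n)$ consists of the fields $F:\mathbb R^n\to\mathbb R^n$ that satisfy $\|F(x)-F(y)\|_q\le\|x-y\|_p$ for all $x,y$ and have a variationally stable point with $\|x^\star\|_p\le1$.*

By continuity, (2.1) implies $F(x^\star)=0$. A Lipschitz constant $L$ and a radius $R$ multiply all bounds on $\|F\|_q$ by $LR$.

For $\gamma>0$, consider the system
$$\dot y=-F(x),\qquad x=\sigma(y),$$
and the function
$$V(y)=\frac1{\gamma+1}\sum_{i=1}^n|y_i|^{\gamma+1}-\langle y,x^\star\rangle .$$
This is the Lyapunov function of Yuan et al., applied to the accumulated field and tilted by $x^\star$. We have $\dot V=-\langle F(x),x-x^\star\rangle$, so (2.1) says exactly that $V$ never increases. A Powerball look-ahead step turns this into a rate.

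**Proposition 1.** *Let $\gamma\in(0,1]$, $F\in\mathcal F_\gamma(n)$ and $T\ge2$. Starting from $y=0$, repeat the following until $r=0$ or the budget of $T$ evaluations runs out:*
$$x=\sigma(y),\qquad r=\|F(x)\|_q,\qquad y\leftarrow y-\frac{2}{3r}\Big(\frac r{24}\Big)^{1/\gamma}F\Big(x-\frac r2\,\sigma\big(F(x)/r\big)\Big).$$
*Then some iterate satisfies $\|F(x)\|_q\le24\,T^{-\gamma/(1+\gamma)}$.*

This rate is due to Diakonikolas et al. (2021). A short proof is given in Appendix A.

The proof uses the Hölder continuity of $\sigma$. At $\gamma=0$ this is lost, and the discretization error is as large as the decrease of $V$. It is then unclear whether any method converges uniformly in $n$.

## 3. Complexity Analysis

A method makes $T$ adaptive, possibly randomized, evaluations of $F$ at points of $\mathbb R^n$ and returns a point $\hat x$. Define
$$\mathcal R_\gamma(T)=\sup_n\ \inf_{\text{methods}}\ \sup_{F\in\mathcal F_\gamma(n)}\mathbb E\|F(\hat x)\|_q .$$
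Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)}$. Let $\log^*T$ be the least $h$ with $\operatorname{tow}(h)\ge T$. The letters $c,C$ denote positive absolute constants.

**Theorem 1.** *For every $T\ge1$,*
$$c\,2^{-\frac12\log^*T}\le\mathcal R_0(T)\le C\,2^{-\frac12\log^*T}.$$
*The upper bound is attained by a deterministic method. In particular, for $0<\varepsilon<1$, the least $T\ge 1$ with $\mathcal R_0(T)\le\varepsilon$ satisfies $\log^*T=2\log_2(1/\varepsilon)+O(1)$.*

**Theorem 2.** *For every $\gamma\in(0,1]$ and $T\ge2$,*
$$c\,T^{-\frac\gamma{1+\gamma}}\,2^{-\frac12\log^*T}\le\mathcal R_\gamma(T)\le24\,T^{-\frac\gamma{1+\gamma}}.$$

Appendix B proves the upper bound of Theorem 1. Appendix C proves both lower bounds.

**Remark 1.** *The lower bounds already hold in dimension $O(T^6)$. They also hold for fields with the stronger dissipation property $\langle F(x),x-x^\star\rangle\ge\|F(x)\|_q^2$, known as star-cocoercivity.*

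**Remark 2.** *The rate in Theorem 1 has the following origin. We blend successive estimates of $x^\star$ according to a probability distribution on past times. In $\ell_\infty$, the blend can be made Lipschitz in the Kolmogorov distance between distributions. Each exponentiation of the time horizon then allows us to halve the fluctuation of $F$ among blends taken from disjoint time windows. The look-ahead step converts a fluctuation $\delta$ into a residual $\sqrt\delta$. The lower bound shows that neither step can be improved.*

**Remark 3.** *Several ideas come from other areas. Lemma 1 is a quantitative relative of the concentration theorem of Kalton (2007) for interlaced sets. The recursions in Lemmas 1 and 3 adapt those used for the interior point problem in differential privacy and replicable learning (Bun et al., 2015; Kaplan et al., 2020; Impagliazzo et al., 2022). Lemma 4 adapts the constructions of Lin and Sternfeld (1985) and Hirsch et al. (1989). Hiding directions in blocks of random signs follows Diakonikolas and Guzmán (2020).*

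## 4. Variants of the Problem

### 4.1. Gradient fields

Suppose that $F=\nabla f\in\mathcal F_0(n)$. By (2.1), $x^\star$ minimizes $f$, and $f(0)-f(x^\star)\le\frac12$. The one-bit method (1.1) with $\alpha_k=\|F(x(k))\|_1$ lowers $f$ by at least $\alpha_k^2/2$ per step. It therefore reaches $\|F\|_1\le T^{-1/2}$. By Theorem 1, dropping the assumption that $F$ is a gradient raises the cost from at most $\lceil\varepsilon^{-2}\rceil$ to a tower.

### 4.2. Variational inequalities on a cube

Let $F$ be defined only on $Q=[-1,1]^n$. Assume that it is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, that $\|F\|_1\le3$, and that (2.1) holds on $Q$ for some $x^\star\in Q$. Measure accuracy by
$$\operatorname{gap}(x)=\max_{y\in Q}\langle F(x),x-y\rangle .$$
In a game where each player chooses one coordinate and $F$ lists the marginal costs, this is the total first-order incentive to deviate.

**Proposition 2.** *For this class, the best dimension-free bound on the gap after $T$ evaluations is also $\Theta(2^{-\frac12\log^*T})$.*

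The proof is given in Appendix D.

## 5. Discussion

Variational stability can be turned into a dimension-free algorithm in every Powerball geometry. For $\gamma>0$, a direct discretization of the Lyapunov argument is almost optimal. For $\gamma=0$, the cost is not bounded by any tower of fixed height.

The upper bound in Theorem 1 is a statement about information: it uses exhaustive search and is not a practical method. Our lower bounds make no claim about the smaller class of monotone fields. We also do not address the question of Yuan et al. about the early speedup of (1.1) on strongly convex functions.

## Appendix A. Proof of Proposition 1

Put $z=x-\frac r2\sigma(F(x)/r)$. Then $\|x-z\|_p=r/2$ and $\langle F(x),x-z\rangle=r^2/2$. Hence $\|F(z)\|_q\le3r/2$, and (2.1) at $z$ gives
$$\langle F(z),x-x^\star\rangle\ge\langle F(z),x-z\rangle\ge r^2/4 .$$
Since $|\sigma(a)-\sigma(b)|\le2|a-b|^\gamma$, we have $V(y+\Delta)\le V(y)+\langle x-x^\star,\Delta\rangle+2\|\Delta\|_q^q$. With $\beta=(r/24)^{1/\gamma}$, one iteration changes $V$ by at most
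$$-\beta r/6+2\beta^q=-2(r/24)^p .$$
Now $V(0)=0$ and $V\ge-1/p$. After $m=\lfloor T/2\rfloor$ iterations, the smallest $r$ is at most $24(2pm)^{-1/p}\le24T^{-1/p}$. □

## Appendix B. Proof of the Upper Bound in Theorem 1

### B.1. Concentration over disjoint windows

A *profile* is a probability measure on $[K]=\{1,\dots,K\}$. Its *window* is the smallest interval containing its support. It is *flat* if it is uniform on its support. We write $\rho<\rho'$ if the window of $\rho$ ends before that of $\rho'$ begins. The Kolmogorov distance is
$$d(\rho,\rho')=\max_t\big|\rho([1,t])-\rho'([1,t])\big|\le1 .$$
A map $\Phi$ from profiles to a Hilbert space is *admissible* if $\|\Phi(\rho)-\Phi(\rho')\|^2\le d(\rho,\rho')$. We write
$$\operatorname{Var}(a_1,\dots,a_m)=\min_a\frac1m\sum_l\|a_l-a\|^2=\frac1{2m^2}\sum_{l,l'}\|a_l-a_{l'}\|^2 .$$

**Lemma 1.** *Let $h\ge0$ and $k=4^h$. There are $K\le\operatorname{tow}(h+4)$ and random flat profiles $\rho_1<\dots<\rho_{2k}$ on $[K]$ such that:*

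*(a) $\mathbb E\operatorname{Var}(\Phi(\rho_1),\dots,\Phi(\rho_{2k}))\le256\cdot2^{-h}$ for every admissible $\Phi$;*

*(b) $\mathbb E\operatorname{Var}(\Phi(\rho_{k+1}),\dots,\Phi(\rho_{2k}))\le256\cdot2^{-h}$, even if the admissible map $\Phi$ is chosen as a function of $(\rho_1,\dots,\rho_k)$.*

*Proof.* We prove both bounds by induction, with right-hand side $\epsilon_h^2$. For $h=0$, take $K_0=2$, the two point masses, and $\epsilon_0=1$. Let $P_1<\dots<P_{2k}$ be the profiles at level $h$, on $[K]=[K_h]$, with windows $[a_l,b_l]$.

*Construction.* Put $B=2^{4h+3}$. Traverse the complete $B$-ary tree of depth $K$ in depth-first order, and number the entry and exit times of all non-root nodes. These times form $[K_{h+1}]$, where $K_{h+1}\le4B^K$.

Given a profile $P$ on $[K]$ and a leaf $\omega\in\{0,\dots,B-1\}^K$, let $\rho(P,\omega)$ put mass $P(j)/2$ on each of the two times of the node $\omega_{\le j}$. This preserves flatness, and
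$$d\big(\rho(P,\omega),\rho(P',\omega)\big)=\tfrac12\,d(P,P'). \tag{B.1}$$

Draw $\omega$, $I\in\{1,\dots,k\}$ and $J\in\{k+1,\dots,2k\}$ uniformly, independently of each other and of the $P_l$. Let $S_l$ add $1$ modulo $B$ to the digit $\omega_{a_l}$. The $8k$ new profiles are
$$\rho(P_I,S_I^{-i}\omega)\quad(i=4k,\dots,1),\qquad\text{then}\qquad\rho(P_J,S_J^{i}\omega)\quad(i=1,\dots,4k).$$
If no digit wraps around, they lie in disjoint subtrees in increasing order, because $a_I<a_J$. A wrap has probability at most $8k/B=4^{-h}$. In that event we substitute a fixed increasing sequence of flat profiles. This adds at most $4^{-h}$ to either expected variance, so we analyze the sequence before substitution.

*Part (a).* Define $\Phi'(P)=\Phi(\rho(P,\cdot))$, an element of the Hilbert space of square-integrable functions of $\omega$. By (B.1), $\sqrt2\,\Phi'$ is admissible. Let $Y_l=\Phi'(P_l)$, and let $\bar Y$ be the mean of the $Y_l$. The induction hypothesis gives
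$$\mathbb E\operatorname*{avg}_l\|Y_l-\bar Y\|^2\le\epsilon_h^2/2 .$$

Fix the $P_l$. For each $l$, write $\bar Y=U_l+D_l+W_l$, where
$$U_l=\mathbb E[\bar Y\mid\omega_{<a_l}],\qquad U_l+D_l=\mathbb E[\bar Y\mid\omega_{\le b_l}].$$
The $D_l$ are martingale increments over disjoint windows, and the values of $\bar Y$ lie in a set of diameter at most $1$. Hence $\sum_l\|D_l\|^2\le1$.

Composition with $S_l^i$ is an isometry that fixes $U_l$. The functions $Y_l$, $Y_l\circ S_l^i$ and $U_l$ depend only on $\omega_{\le b_l}$, so they are orthogonal to $W_l$. Therefore
$$\|Y_l\circ S_l^i-U_l-W_l\|=\|Y_l-U_l-W_l\|,$$
and two triangle inequalities give, for every integer $i$,
$$\|Y_l\circ S_l^i-\bar Y\|\le\|Y_l-\bar Y\|+2\|D_l\|. \tag{B.2}$$
Use $\bar Y(\omega)$ as the center in the variance of the new sequence. By (B.2) and Minkowski's inequality, the expected variance is at most $(\epsilon_h/\sqrt2+2/\sqrt k)^2$.

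*Part (b).* Given $P_1,\dots,P_k$, the first half of the new sequence is determined by $(I,\omega_{\le b_k})$. Hence so is $\Phi$. Regard $\Phi'(P)=\Phi(\rho(P,\omega))$ as a function of $(I,\omega)$. Then $\sqrt2\,\Phi'$ is an admissible map that depends only on $P_1,\dots,P_k$, so hypothesis (b) applies to it.

Repeat the argument of (a) with the indices $l>k$ only, conditioning also on $I$ in the definitions of $U_l$ and $D_l$. Since $a_l>b_k$, the shift $S_l$ does not change $\Phi$. We obtain the same bound.

*The recursions.* We may take $\epsilon_{h+1}=\epsilon_h/\sqrt2+3\cdot2^{-h}$. This gives
$$2^{h/2}\epsilon_h\le1+\frac{3\sqrt2}{1-2^{-1/2}}<16 .$$
Since $K_h\ge2\cdot4^h$, we have $\log_2K_{h+1}\le2+(4h+3)K_h\le K_h^3$. Hence $4K_{h+1}^3\le2^{4K_h^3}$. As $4K_0^3\le\operatorname{tow}(4)$, it follows that $K_h\le\operatorname{tow}(h+4)$. □

### B.2. A method with advice

Let $F\in\mathcal F_0(n)$. Fix $h\ge1$, take $k$ and $K$ from Lemma 1, and put $M=2^h$ and $\eta=2^{-h/2}$. We first describe a method that receives advice $x(1),\dots,x(K)\in[-1,1]^n$. The advice is removed in B.4.

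*Blending.* For a profile $\rho$, define $u(\rho)\in\mathbb R^n$ by
$$u_i(\rho)=\max_W\Big[\min_{t\in W}x_i(t)-2\big(1-\rho(W)\big)\Big],$$
where $W$ ranges over the nonempty intervals of $[K]$. Since $|\rho(W)-\rho'(W)|\le2d(\rho,\rho')$,
$$\|u(\rho)-u(\rho')\|_\infty\le4d(\rho,\rho'). \tag{B.3}$$
An interval that misses the window of $\rho$ has value at most $-1$. Intersecting any other interval with the window does not lower its value. Thus $u_i(\rho)$ depends only on the $x_i(t)$ with $t$ in the window, and it lies between their minimum and their maximum.

*Queries.* In round $t=1,\dots,K$ the method receives $x(t)$. For every flat $\rho$ whose window ends at $t$, it then evaluates $F$ at
$$u(\rho)\qquad\text{and}\qquad u(\rho)-\eta\operatorname{sign}F(u(\rho'))\quad\text{for all flat }\rho'<\rho .$$
There are at most $4^K$ queries in all. Each has $\ell_\infty$ norm at most $2$, so each answer has $\ell_1$ norm at most $3$.

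*Bookkeeping.* The method keeps weights $w_i>0$ and a partition of $[n]$. Initially $w_i=1/n$ and there is one cell. On receiving its $s$-th answer $g$, it does the following.

1. On the set $N_s=\{i:|g_i|>M^sw_i\}$, it raises $w_i$ to $|g_i|$.
2. It splits every cell according to membership in $N_s$ and according to the integer obtained by rounding $M^sg_i/w_i$ toward zero.

Each $x(t)$ must be constant on the current cells, with values in $M^{-1}\mathbb Z\cap[-1,1]$. The advice is *correct* if each such value is within $1/M$ of the average of $x^\star$ over the cell, taken with the current weights. Correct advice always exists.

**Lemma 2.** *Suppose the advice is correct. Let $\rho_1<\dots<\rho_m$ be profiles, and let $g$ be an answer received in a round before the window of $\rho_1$. Then*
$$\sum_{l=1}^m\big|\langle g,u(\rho_l)-x^\star\rangle\big|\le\frac{23m}M+6\sqrt m .$$

*Proof.* Let $g$ be the $s$-th answer, and let $w$ be the weights just after it is processed. Then $|g|\le M^sw$ and $\|w\|_1\le1+3s$. Obtain $\hat g_i$ by rounding $g_i$ toward zero to a multiple of $M^{-s}w_i$. Then $\|\hat g\|_1\le3$ and $\|g-\hat g\|_1\le4/M$. The ratio $\hat g/w$ is constant on every cell from this moment on.

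Let $N=\bigcup_{r>s}N_r$. Weights never decrease, so $\sum_{i\in N_r}w_i\le3M^{-r}$ for $r>s$. Hence
$$\sum_{i\in N}|\hat g_i|\le\sum_{r>s}3M^{s-r}\le6/M .$$

For each later round $t$, let $X(t)$ be the vector of $w$-weighted averages of $x^\star$ over the cells present at the start of that round. It has three properties.

- We have $\langle\hat g,X(t)\rangle=\langle\hat g,x^\star\rangle$.
- It is a martingale for the measure $|\hat g|$ on $[n]$, and it is bounded by $1$.
- For $i\notin N$ we have $|x_i(t)-X_i(t)|\le1/M$, because no weight in the cell of $i$ has changed since the $s$-th answer.

Let $[a_l,b_l]$ be the window of $\rho_l$, and put $O_l(i)=\max_{a_l\le t\le b_l}|X_i(t)-X_i(a_l)|$. Doob's $L^2$ maximal inequality and the orthogonality of increments give
$$\sum_l\langle|\hat g|,O_l^2\rangle\le4\|\hat g\|_1\le12 .$$
By Cauchy–Schwarz, $\sum_l\langle|\hat g|,O_l\rangle\le6\sqrt m$.

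The difference $|u_i(\rho_l)-X_i(a_l)|$ is at most $O_l(i)+1/M$ off $N$, and at most $2$ on $N$. Therefore
$$\big|\langle g,u(\rho_l)-x^\star\rangle\big|\le\frac8M+\big|\langle\hat g,u(\rho_l)-X(a_l)\rangle\big|\le\frac{8+3+12}M+\langle|\hat g|,O_l\rangle .$$
Summing over $l$ finishes the proof. □

### B.3. Correct advice produces a small residual

Fix a run with correct advice. Then draw $\rho_1<\dots<\rho_{2k}$ from Lemma 1; these are used only in the analysis. Independently, draw $I$ uniformly from $\{1,\dots,k\}$ and a uniformly random pair $J'<J$ from $\{k+1,\dots,2k\}$. Put
$$u_l=u(\rho_l),\qquad f_l=F(u_l),\qquad v=\operatorname{sign}f_I,\qquad g_l=F(u_l-\eta v)\quad(l>k).$$
Both $f_l$ and $g_l$ are answers received in the last round of the window of $\rho_l$.

Define $\iota:\mathbb R^n\to L^2([n]\times\mathbb R)$ by $\iota(g)(i,\tau)=\mathbf 1_{\tau<g_i}-\mathbf 1_{\tau<0}$. This standard embedding satisfies $\|\iota(g)-\iota(g')\|^2=\|g-g'\|_1$. By (B.3), the maps
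$$\rho\mapsto\tfrac12\iota\big(F(u(\rho))\big)\qquad\text{and}\qquad\rho\mapsto\tfrac12\iota\big(F(u(\rho)-\eta v)\big)$$
are admissible. For fixed $I$, the second depends only on $\rho_1,\dots,\rho_k$.

Put $\kappa=2^{11-h}$. By Lemma 1(a), the average of $\|f_l-f_{l'}\|_1$ over all ordered pairs has expectation at most $\kappa$. By Lemma 1(b), the same holds for $\|g_l-g_{l'}\|_1$. No value of $J$ has probability above $2/k$, so
$$\mathbb E\|f_I-f_J\|_1\le4\kappa,\qquad\mathbb E\|g_J-g_{J'}\|_1\le2\kappa. \tag{B.4}$$

For each value of $J'$, apply Lemma 2 to $g_{J'}$ and the profiles after $\rho_{J'}$. Averaging over the $k(k-1)/2$ pairs gives
$$\mathbb E\big|\langle g_{J'},u_J-x^\star\rangle\big|\le\frac{23}M+\frac{12}{\sqrt k}=35\cdot2^{-h}.$$
Together with (B.4) and $\|u_J-x^\star\|_\infty\le2$, this yields
$$\mathbb E\langle g_J,u_J-x^\star\rangle\le4\kappa+35\cdot2^{-h}. \tag{B.5}$$

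Condition (2.1) at $u_J-\eta v$ reads $\eta\langle g_J,v\rangle\le\langle g_J,u_J-x^\star\rangle$. Also,
$$\|f_I\|_1=\langle f_I,v\rangle\le\langle g_J,v\rangle+\eta+\|f_I-f_J\|_1 .$$
Hence
$$\mathbb E\|f_I\|_1\le\frac{4\kappa+35\cdot2^{-h}}\eta+\eta+4\kappa\le2^{15}\,2^{-h/2}.$$
Some query of the run therefore has residual at most $2^{15}2^{-h/2}$.

### B.4. Removing the advice

The $s$-th answer splits each cell into at most $2(2M^{2s}+1)$ parts. Since $s\le4^K$ and $M\le K$, there are never more than $2^{2^{CK}}$ cells, whatever $n$ is. In each round, the advice has at most $2M+1$ possible values per cell.

Run the method for every possible advice sequence, and return the query with the smallest residual. This is a deterministic method. Its number of queries is at most triply exponential in $CK$, and so at most $\operatorname{tow}(h+h_0)$ for an absolute integer $h_0$.

Given $T$, take $h=\log^*T-h_0-1$, so that $\operatorname{tow}(h+h_0)<T$. If this gives $h<1$, return $0$, whose residual is at most $1$. In both cases the residual is at most $C2^{-\frac12\log^*T}$. □

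## Appendix C. Proof of the Lower Bounds

We write $\operatorname{clip}(t)=\min(1,\max(0,t))$. The hard field has two components. The first keeps a margin $r^2$ in (2.1) for many queries. The second spends that margin to stay at distance of order $r$ from zero.

### C.1. Two auxiliary maps

**Lemma 3.** *For every $K$ there is a map $\Psi$ from profiles on $[K]$ to profiles on $[K]$ such that $\Psi(\rho)$ is supported in the window of $\rho$, and*
$$\|\Psi(\rho)-\Psi(\rho')\|_1\le C\,2^{\log^*K}\,d(\rho,\rho').$$

*Proof.* Let $K_0=3$ and $K_{h+1}=2^{K_h-1}$, so that $K_h\ge\operatorname{tow}(h)+2$. It suffices to construct $\Psi_h$ on $[K_h]$ with Lipschitz constant $\Lambda_h\le C2^h$, and then restrict it. For $h=0$, the identity works with $\Lambda_0=4$.

Let $K=K_h$ and $\beta=(h+2)^{-2}$, and let $\rho$ be a profile on $[2^{K-1}]$. The dyadic intervals have depths $0,\dots,K-1$. Let $m_j$ be the largest $\rho$-mass of an interval of depth $j$, and put $m_K=0$. Then
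$$j\mapsto\operatorname{clip}\Big(\frac{1-m_j-\beta}{1-2\beta}\Big)$$
is the distribution function of a profile $\tilde\rho$ on $[K]$, and $d(\tilde\rho,\tilde\rho')\le2d(\rho,\rho')/(1-2\beta)$.

For $j\in[K]$, define a measure $\nu_j(\rho)$ as follows. For each dyadic interval $W$ of depth $\min(j,K-1)$, give each endpoint $t$ of $W$ the mass
$$\Big(\min\big\{\rho(W),\ \rho([1,t]),\ \rho([t,\infty))\big\}-\beta/4\Big)_+ .$$
This measure is supported in the window of $\rho$. At most $4/\beta$ intervals contribute to it, and each endpoint mass is $2$-Lipschitz in $\rho$. Thus $\nu_j$ is $32/\beta$-Lipschitz into $\ell_1$. It follows that
$$\Theta_j=\nu_j/\max(\|\nu_j\|_1,\beta/4)$$
is $256/\beta^2$-Lipschitz and has mass at most $1$.

We claim that $\Theta_j(\rho)$ has mass $1$ when $j$ is in the window of $\tilde\rho$. In that case $m_j<1-\beta$ and $m_{j-1}>\beta$.

- If $j=K$, some single point has $\rho$-mass above $\beta$.
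- If $j<K$, some interval $W$ of depth $j$ has mass in $(\beta/2,1-\beta)$. More than $\beta/2$ of the mass lies on one side of $W$. The endpoint on that side receives mass above $\beta/4$.

In both cases $\|\nu_j(\rho)\|_1\ge\beta/4$, which proves the claim.

We can now set $\Psi_{h+1}(\rho)=\sum_j\Psi_h(\tilde\rho)(j)\,\Theta_j(\rho)$. Its Lipschitz constant satisfies
$$\Lambda_{h+1}\le\frac{2\Lambda_h}{1-2(h+2)^{-2}}+256(h+2)^4 .$$
The product $\prod_h(1-2(h+2)^{-2})$ is positive and the sum $\sum_h2^{-h}(h+2)^4$ is finite. Hence $2^{-h}\Lambda_h$ is bounded. □

**Lemma 4.** *To orthonormal vectors $e_1,\dots,e_K\in\mathbb R^N$ one can associate a map $b=b[e_1,\dots,e_K]$ from $\mathbb R^N$ to its Euclidean unit ball, $C$-Lipschitz in the Euclidean norm, with the following property. Let $0\le\ell\le K-2$. Suppose that $\|s\|_2>2$, or that $|\langle s,e_j\rangle|\le1/8$ for all $j>\ell$. Then*
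$$b(s)=b[e_1,\dots,e_{\ell+2}](s)\qquad\text{and}\qquad\|s-b(s)\|_2\ge1/200 .$$

*Proof.* Let $\Gamma:[0,K]\to\mathbb R^N$ be the polygon with $\Gamma(0)=0$ and $\Gamma(j)=e_j$, extended by constants outside $[0,K]$. It is $\sqrt2$-Lipschitz, and for $t,t'\in[0,K]$,
$$\|\Gamma(t)-\Gamma(t')\|_2\ge\tfrac13\min(|t-t'|,1). \tag{C.1}$$
This is clear within one segment. For $t=j-\lambda$ and $t'=j+\lambda'$ in adjacent segments, the squared distance is at least $(\lambda-\lambda')^2+\lambda'^2\ge(\lambda+\lambda')^2/5$. Points of non-adjacent segments are orthogonal, and the later one has norm at least $1/\sqrt2$.

Let $\delta(s)$ be the distance from $s$ to the polygon. Call $t\in[0,K]$ *near* $s$ if $\|s-\Gamma(t)\|_2\le1/8$. If $\delta(s)>1/20$, put $b(s)=0$. Otherwise put
$$\theta(s)=\max_{t\text{ near }s}\big(t-100\|s-\Gamma(t)\|_2\big),\qquad b(s)=\operatorname{clip}\big(5-100\delta(s)\big)\,\Gamma\big(\theta(s)+1\big).$$
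Let $\Gamma(t_0)$ be a closest point to $s$. By (C.1), every near $t$ has $|t-t_0|<1$. Hence
$$t_0-100\delta\le\theta\le t_0+1-100\delta. \tag{C.2}$$

A maximizing $t$ satisfies $\|s-\Gamma(t)\|_2\le\delta+1/100$, so it is near every point within $1/20$ of $s$. Thus $\theta$ is $100$-Lipschitz on pairs of points of its domain at distance at most $1/20$. The cutoff is Lipschitz and vanishes for $\delta\ge1/20$, and $b$ is bounded. So $b$ is $C$-Lipschitz.

Under the hypothesis on $s$, every near $t$ is below $\ell+1$. Indeed, there is no near $t$ if $\|s\|_2>2$, and for $t\ge\ell+1$ we have $\langle\Gamma(t),e_j\rangle\ge1/2$ for some $j>\ell$. Hence $\theta+1<\ell+2$ whenever $\theta$ is defined, which proves the first claim.

For the second claim there are four cases.

- If $\delta\le1/200$, then (C.1) and (C.2) give $\|s-b(s)\|_2\ge1/6-\delta$.
- If $1/200\le\delta\le1/25$, then $b(s)$ lies on the polygon, so $\|s-b(s)\|_2\ge\delta$.
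- If $\delta>1/25$ and $b(s)=0$, then $b(s)$ again lies on the polygon.
- If $\delta>1/25$ and $b(s)\ne0$, then $0<\theta+1\le t_0-2$. So $b(s)\perp\Gamma(t_0)$, and $\|s-b(s)\|_2\ge1/\sqrt2-1/20$. □

### C.2. The hard field

Fix $\gamma\in[0,1]$. Put $K=2T+2$, $D=200K^2$ and $N=KD$. Take $\Psi$ from Lemma 3 on $[K+1]$, with a Lipschitz constant $\Lambda$ satisfying $1\le\Lambda\le C2^{\log^*T}$. Set
$$r=K^{-1/p}\Lambda^{-1/2}.$$

Split $[N]$ into $K$ blocks of size $D$. For $j\in[K]$, let $\xi_j,\zeta_j\in\mathbb R^N$ have independent uniform signs on block $j$ and vanish elsewhere. Let $b$ be the map of Lemma 4 for $e_j=\zeta_j/\sqrt D$.

Let $\mathcal E$ be a multiset of vectors in $\{\pm1\}^N$ such that a uniformly drawn element has uniform, $4$-wise independent coordinates. One can take $|\mathcal E|=O(N^2)$ (Alon et al., 1986). Define $A:\mathbb R^N\to\mathbb R^{\mathcal E}$ by $(As)_\epsilon=|\mathcal E|^{-1/q}\langle\epsilon,s\rangle$. The variable $\langle\epsilon,s\rangle$ has second moment $\|s\|_2^2$ and fourth moment at most $3\|s\|_2^4$. Hölder's inequality gives
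$$\|s\|_2/\sqrt3\le\|As\|_q\le\|s\|_2,\qquad\|A^\top y\|_2\le\|y\|_p. \tag{C.3}$$

Define $Z:\mathbb R^N\to\mathbb R^K$ by $(Zx)_j=K^{1/p}D^{-1/q}\langle\xi_j,x\rangle$. Then
$$\|Zx\|_\infty\le K^{1/p}\|x\|_p,\qquad\|Z^\top\pi\|_q\le K^{1/p}\|\pi\|_1. \tag{C.4}$$

The field acts on pairs $(x,y)\in\mathbb R^N\times\mathbb R^{\mathcal E}$, so the dimension is $O(T^6)$. Write
$$z=Zx,\qquad w=N^{1/p-1/2}x,\qquad s=A^\top y,$$
and note that $\|w\|_2\le\|x\|_p$. Let $\rho$ be the profile on $[K+1]$ with
$$\rho([1,j])=\operatorname{clip}\Big(2-\max_{j\le i\le K}z_i\Big)\qquad(j\in[K]).$$
Let $\pi\in\mathbb R^K$ consist of the first $K$ entries of $\Psi(\rho)$. It is $\Lambda$-Lipschitz in $z$, from $\ell_\infty$ to $\ell_1$. Finally, put
$$\chi=\operatorname{clip}(5-\|w\|_2),\qquad\alpha=\chi\operatorname{clip}(2-2z_K)+1-\chi,$$
$$F(x,y)=\left(r^2\Big[-\chi Z^\top\pi+(1-\chi)N^{1/p-1/2}\frac w{\|w\|_2}\Big],\ \ A\big[s-r\alpha\,b(s/r)\big]\right).$$
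The term with $1-\chi$ is zero for $\|w\|_2\le4$.

*Lipschitz constant.* We have $r^2K^{2/p}\Lambda=1$ and $rK^{1/p}\le1$. By (C.4), the first component is $C$-Lipschitz from $\ell_p$ to $\ell_q$, and $r\alpha$ is $3$-Lipschitz. By (C.3) and Lemma 4, the second component is also $C$-Lipschitz. Let $C_1\ge10$ be an absolute Lipschitz constant for $F$.

*Variational stability.* Let $x^\star=3N^{-1/p}\sum_j\xi_j$. Then $\|x^\star\|_p=3$, every entry of $Zx^\star$ equals $3$, and the corresponding $w$ has Euclidean norm $3$.

Put $\mu=\chi\|\pi\|_1+1-\chi$. If $z_K<1$, then $\rho$ is supported in $[K]$ and $\|\pi\|_1=1$. Hence $0\le\alpha\le\mu\le1$ everywhere.

If $\pi_j>0$, then $\rho([1,j])>0$, so $3-z_j>1$. If $\chi<1$, then $\|w\|_2-3>1$. Therefore
$$\langle F(x,y),(x-x^\star,y)\rangle\ge r^2\mu+\|s\|_2^2-r\alpha\|s\|_2\ge\tfrac12\big(r^2\mu+\|s\|_2^2\big).$$
Also $\|F\|_q\le2r\sqrt\mu+\|s\|_2$, so the right-hand side is at least $\|F\|_q^2/10$. It follows that the rescaled field $F(3\,\cdot)/(3C_1)$ satisfies Definition 1 and the inequality of Remark 1. Rescaling changes residuals only by a constant factor, so we continue with $F$.

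### C.3. Each query reveals at most two blocks

For $0\le\ell\le K-2$, call $(x,y)$ *$\ell$-quiet* if both of the following hold:

- $\|w\|_2>5$, or $|z_j|\le1/2$ for all $j>\ell$;
- $\|s/r\|_2>2$, or $|\langle s/r,e_j\rangle|\le1/8$ for all $j>\ell$.

Define $F^{(\ell)}$ by the formula for $F$, with $z_j$ replaced by $0$ for $j>\ell$ and with $b$ replaced by $b[e_1,\dots,e_{\ell+2}]$. Its profile $\rho$ is supported in $[\ell+1]$, and hence so is its $\pi$. Thus $F^{(\ell)}$ depends only on the signs in the first $\ell+2$ blocks.

Consider an $\ell$-quiet point. Either $\chi=0$, or the replacement of the $z_j$ leaves $\rho$ unchanged. In both cases $\alpha=1$. Lemma 4 and (C.3) then give
$$F=F^{(\ell)}\qquad\text{and}\qquad\|F\|_q\ge\frac r{200\sqrt3}. \tag{C.5}$$

Take any method, fix its internal randomness, and regard its output as query $T+1$. Simulate it by answering query $t$ with $F^{(2t-2)}$. In this simulation, query $t$ is independent of the signs in the blocks $j>2t-2$.

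Condition on that query. If $\|w\|_2\le5$, the variances of these $z_j$ sum to at most $25K/D$, because $z_j=\sqrt{K/D}\,\langle\xi_j,w\rangle$. If $\|s/r\|_2\le2$, the variances of these $\langle s/r,e_j\rangle$ sum to at most $4/D$. By Chebyshev's inequality, query $t$ fails to be $(2t-2)$-quiet with probability at most $(100K+256)/D$.

There are $T+1=K/2$ queries and $K\ge4$, so all of them are quiet with probability at least $1/2$. On that event, (C.5) shows that the simulation coincides with the true run and that the output has residual at least $r/(200\sqrt3)$.

Averaging over the internal randomness, we find a choice of signs for which the expected residual is at least
$$\frac r{400\sqrt3}\ge c\,T^{-1/p}\,2^{-\frac12\log^*T}.$$
Since $1/p=\gamma/(1+\gamma)$, this proves the lower bounds of Theorems 1 and 2. □

## Appendix D. Proof of Proposition 2

For the upper bound, replace the queries $u-\eta v$ of Appendix B by $(1-\eta)u-\eta v$, which lie in $Q$. Return the query with the smallest gap. The bounds (B.4) and (B.5) hold with the same proofs. Condition (2.1) now gives $\eta\langle g_J,u_J+v\rangle\le\langle g_J,u_J-x^\star\rangle$. Moreover,
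$$\operatorname{gap}(u_J)=\langle f_J,u_J\rangle+\|f_J\|_1\le\langle g_J,u_J+v\rangle+4\eta+2\|f_I-f_J\|_1 .$$
Hence $\mathbb E\operatorname{gap}(u_J)\le C2^{-h/2}$, and B.4 applies.

For the lower bound, take $F\in\mathcal F_0(n)$ and restrict $\tilde F(x)=F(2x)/2$ to $Q$. Its stable point $\tilde x$ has $\|\tilde x\|_\infty\le\frac12$. Choosing $y=\tilde x-\frac12\operatorname{sign}\tilde F(x)$ gives $\operatorname{gap}(x)\ge\frac12\|\tilde F(x)\|_1$. Now apply Theorem 1. □
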